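\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\pmax}{\pi_{\max}}
\newcommand{\one}{\mathbf{1}_s}

\title{A One-coin Proof of the Minimax Rate\\ for Data-driven Lagrangian Relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lagrangian relaxation bounds the value of a mixed integer linear program by pricing its $s$ coupling constraints. Le, Nguyen and Nguyen (2026) showed that learning these prices from $N$ sampled instances has minimax excess risk $\Theta(s/\sqrt N)$. The main part of their proof is the lower bound, which applies Fano's inequality to exponentially many distributions. We prove this bound with two instances, one biased coin and one application of the Cauchy--Schwarz inequality. No packing, hypothesis test or divergence is needed. The bound holds for all $s,N\ge1$, with an explicit constant and the optimal dependence on the problem parameters. The same coin gives the $\Omega(s/N)$ lower bound for learning a warm start. We also prove the $\cO(s^{1.5}/\sqrt N)$ guarantee for empirical risk maximization without covering numbers or chaining.
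\end{abstract}

\section{Introduction}

Many mixed integer linear programs (MILPs) would split into small independent problems were it not for a few coupling constraints. Write an instance $P=(c,A,b,C,d)$ as
\[
 \min\{c^\top x : Ax\ge b,\ x\in\mathcal X\},
 \qquad
 \mathcal X=\{x\in\R_+^m\times\{0,1\}^p : Cx\ge d\},
\]
where $Ax\ge b$ consists of the $s$ coupling constraints. Lagrangian relaxation \citep{fisher} replaces them by prices $\pi\in\R_+^s$, which gives the lower bound
\begin{equation}\label{eq:dual}
 u(\pi,P)=\min_{x\in\mathcal X}\ c^\top x+\pi^\top(b-Ax)
\end{equation}
on the optimal value. When similar instances recur, good prices can be learned from past instances.

\citet{lnn} determined how much data this takes. With $N$ samples, every learner has worst-case excess risk $\Omega(s/\sqrt N)$ when $s\ge16$ (their Theorem~5.6), and averaged stochastic gradient ascent (SGA) attains this rate (their Theorem~5.12). The SGA bound is a short classical computation, so the work lies in the lower bound. Our main purpose is to give it an elementary proof.

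\medskip\noindent\textbf{Contributions.} Let $B$ bound the constraint data and let $\pmax$ bound the multipliers. All results hold for every $s,N\ge1$.
\begin{enumerate}
\item We prove the minimax lower bound $B\pmax s/(16\sqrt{2N})$ from first principles (Theorem~\ref{thm:lower}). This covers Theorem~5.6 of \citet{lnn} and the dependence on $B$ and $\pmax$ stated in their Remark~5.10.
\item The same lemma and the same two distributions give the warm-start lower bound $\pmax^2s/(16N)$ (Theorem~\ref{thm:ws-lower}; their Theorem~6.2).
\item We bound the excess risk of empirical risk maximization (ERM) by $4B\pmax s^{1.5}/\sqrt N$ by integrating along a random segment (Theorem~\ref{thm:erm}; their Theorem~5.5).
\end{enumerate}
We include the upper bounds for SGA and for the sample mean, so that both minimax rates are proved in full. Those two proofs are the standard ones, also used by \citet{lnn}, and we claim no simplification of them.

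\medskip\noindent\textbf{Technical challenges and overview.} Two observations shorten the lower bound.

First, the factor $s$ does not come from having $s$ unknowns to estimate. It is the range of the objective. If one coin sets all $s$ costs, a single wrong guess about the coin is paid for $s$ times. This makes the packing and Fano's inequality unnecessary.

Second, for two coins with opposite biases, the product of the two likelihoods is the same for every outcome. Cauchy--Schwarz therefore bounds the learner's error under either coin in terms of one number, its average output on fair tosses. That number cannot be close to both correct answers. This replaces the reduction to testing and all the divergence estimates.

The whole proof consists of Lemma~\ref{lem:coin} and the two steps in Section~\ref{sec:lower}, and it can be read on its own. Table~\ref{tab} compares it with earlier arguments.

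\begin{table}[t]
\centering\small
\begin{tabular}{@{}p{0.29\textwidth}cp{0.49\textwidth}@{}}
\toprule
Argument & Distributions & Ingredients\\
\midrule
\citet{lnn} & $\ge2^{s/8}$ & Varshamov--Gilbert packing, sharpness of the objective, Fano's inequality, mutual information, additivity of the Kullback--Leibler (KL) divergence, a KL estimate\\[3pt]
Convex losses on a box \citep{djm} & $2^s$ & Assouad's reduction to $s$ tests, total variation, divergence estimates\\[3pt]
Convex losses on an interval \citep[Lemma~3]{cld} & $2$ & Reduction to a test, total variation, Pinsker's inequality, additivity of KL, a KL estimate\\[3pt]
This paper & $2$ & Cauchy--Schwarz, $(1-x)^N\ge1-Nx$\\
\bottomrule
\end{tabular}
\caption{Proofs of lower bounds of order $1/\sqrt N$.}\label{tab}
\end{table}

\medskip\noindent\textbf{Outline.} Section~\ref{sec:review} credits earlier work, Section~\ref{sec:prelim} proves the coin inequality, and Section~\ref{sec:settings} fixes the model. Section~\ref{sec:direct} treats the learning of multipliers and Section~\ref{sec:ws} treats warm starts.

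\section{Literature Review}\label{sec:review}

\textbf{Learning Lagrangian multipliers} was studied experimentally by \citet{demelas}. The statistical model and all the rates proved here are due to \citet{lnn}. Our two instances belong to the family in their Remark~5.10. We know of no other proof of their lower bound.

\medskip\noindent\textbf{Lower bounds for stochastic convex optimization} go back to \citet{ny}. For general convex losses on a box, they were proved with Fano's method by \citet{abrw} and with Assouad's method by \citet{djm}. The shortest argument we know in this literature is the one-dimensional one in \citet[Lemma~3]{cld}. It could be transferred to MILPs through Step~1 of Section~\ref{sec:lower}, but it would still need the ingredients listed in Table~\ref{tab}.

\medskip\noindent\textbf{Two-point arguments}, and the use of the affinity $\sum\sqrt{Q_0Q_1}$ in them, are classical \citep{lecam}. Bounding a risk directly by Cauchy--Schwarz is the idea behind the constrained risk inequalities of \citet{bl} and \citet{dr}, which compare one hypothesis with the other through a $\chi^2$-affinity. Lemma~\ref{lem:coin} is a symmetric variant that compares both with the fair coin. We do not claim this technique as new. Our contribution is to show that this small case of it yields both $s$-dimensional lower bounds.

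\medskip\noindent\textbf{Upper bounds} for SGA follow from \citet{zinkevich} and online-to-batch conversion. For ERM, \citet{lnn} combine covering numbers, Dudley's integral and Rademacher complexity. Our proof instead adapts the segment averaging used to prove Morrey's inequality \citep[Section~5.6.2]{evans}. Controlling a random function through such an integral is in the spirit of \citet{grr}, and the volume of a shrunken copy of the domain is used similarly by \citet{bk}. Finer ERM bounds for general convex losses are given by \citet{cly}.

\section{Preliminaries}\label{sec:prelim}

\subsection{An Inequality for One Coin}

Throughout, $\epsilon=1/\sqrt{2N}$. For $v\in\{0,1\}$, let $Q_v$ be the law of $N$ independent bits, each equal to $v$ with probability $(1+\epsilon)/2$.

\begin{lemma}[One coin]\label{lem:coin}
Every function $a:\{0,1\}^N\to\R$ satisfies
\[
 \frac12\sum_{v\in\{0,1\}}\E_{z\sim Q_v}\big[(a(z)-v)^2\big]\ge\frac18 .
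\]
\end{lemma}

\begin{proof}
Each bit of $z$ has probability $(1+\epsilon)/2$ under one law and $(1-\epsilon)/2$ under the other. Hence $Q_0(z)Q_1(z)=4^{-N}(1-\epsilon^2)^N$ for every $z$. Put $\bar a=2^{-N}\sum_za(z)$. Since $\sum_zQ_{1-v}(z)=1$, Cauchy--Schwarz gives
\[
 \sum_zQ_v(z)(a(z)-v)^2
 \ge\Big(\sum_z\sqrt{Q_0(z)Q_1(z)}\,(a(z)-v)\Big)^2
 =(1-\epsilon^2)^N(\bar a-v)^2 .
\]
Average over $v$, using $(1-\epsilon^2)^N\ge1-N\epsilon^2=\frac12$ and $\bar a^2+(\bar a-1)^2\ge\frac12$.
\end{proof}

The lemma also holds when $a$ depends on a random seed independent of $(v,z)$: apply it for each value of the seed and average. Both lower bounds below therefore cover randomized learners.

\subsection{Hoeffding's Lemma}

The following fact is used only for ERM.

\begin{lemma}[\citealp{hoeffding}]\label{lem:hoeffding}
If a random variable $X$ takes values in an interval of length $\ell$, then $\E e^{\lambda(X-\E X)}\le e^{\lambda^2\ell^2/8}$ for all $\lambda\in\R$.
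\end{lemma}

\section{Problem Settings}\label{sec:settings}

\textbf{Setup.} We use the model of \citet{lnn}. A learner sees $S=(P_1,\dots,P_N)$, drawn i.i.d.\ from an unknown distribution $\cD$ on MILPs with $s$ coupling constraints. It returns multipliers $\pi(S)$, which are scored by $U(\pi)=\E_{P\sim\cD}[u(\pi,P)]$.

\medskip\noindent\textbf{Structural assumptions.} Fix $B,\pmax>0$.

\begin{assumption}[Bounded constraints]\label{as:B}
Almost surely, $\|b\|_\infty\le B$ and $\|Ax\|_\infty\le B$ for all $x\in\mathcal X$.
\end{assumption}

\begin{assumption}[Bounded multipliers]\label{as:Pi}
The search domain is $\Pi=[0,\pmax]^s$.
\end{assumption}

We also keep the conventions implicit in that model. Learners are measurable, $u(0,P)$ is integrable, and the minimum in \eqref{eq:dual} is attained at a measurably chosen point $x^*(\pi,P)$.

\medskip\noindent\textbf{Objectives.} Let $\pi^*$ maximize $U$ over $\Pi$. The expected excess risk of a learner is
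\[
 \cE_\cD(\pi)=\E_{S\sim\cD^N}\big[U(\pi^*)-U(\pi(S))\big].
\]
The minimax risk is $\inf_\pi\sup_\cD\cE_\cD(\pi)$, where $\cD$ ranges over the distributions satisfying Assumption~\ref{as:B}.

\section{Guarantees for Learning Lagrangian Multipliers}\label{sec:direct}

\subsection{Geometric Properties}

The two upper bounds in this section use the following standard facts about $g(\pi,P)=b-Ax^*(\pi,P)$.

\begin{proposition}[Supergradients]\label{prop:geom}
The function $u(\cdot,P)$ is concave. Under Assumption~\ref{as:B} we have $\|g(\pi,P)\|_\infty\le2B$, and for all $\pi,\pi'\in\Pi$,
\begin{align}
 u(\pi',P)-u(\pi,P)&\le g(\pi,P)^\top(\pi'-\pi),\label{eq:super}\\
 u(\pi',P)-u(\pi,P)&=\int_0^1g\big((1-t)\pi+t\pi',P\big)^\top(\pi'-\pi)\,dt.\label{eq:segment}
\end{align}
\end{proposition}

\begin{proof}
A minimum of affine functions is concave, and the bound on $g$ is the triangle inequality. Substituting $x^*(\pi,P)$ into the problem defining $u(\pi',P)$ gives \eqref{eq:super}. By \eqref{eq:super}, the map $t\mapsto u((1-t)\pi+t\pi',P)$ is Lipschitz, and its derivative, wherever it exists in $(0,1)$, equals the integrand in \eqref{eq:segment}. This gives \eqref{eq:segment}.
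\end{proof}

\subsection{Upper Bound for Empirical Risk Maximization}

Let $\hat\pi=\hat\pi(S)$ maximize $\hat U(\pi)=\frac1N\sum_iu(\pi,P_i)$ over $\Pi$.

\begin{theorem}[Risk bound for ERM]\label{thm:erm}
For every $\cD$, we have $\cE_\cD(\hat\pi)\le4B\pmax s^{1.5}/\sqrt N$.
\end{theorem}

\begin{proof}
Put $W=\hat U-U$ and $\gamma(\pi)=\frac1N\sum_ig(\pi,P_i)-\E_P[g(\pi,P)]$. Let $Y$ be uniform on $\Pi$ and independent of $S$, and let $Y_t=(1-t)\hat\pi+tY$. We have $U(\pi^*)=\E\hat U(\pi^*)\le\E\hat U(\hat\pi)$ and $\E W(Y)=0$. So \eqref{eq:segment} and Fubini's theorem give
\begin{equation}\label{eq:erm}
 \cE_\cD(\hat\pi)\le\E\big[W(\hat\pi)-W(Y)\big]
 \le\pmax\sum_{k=1}^s\int_0^1\E|\gamma_k(Y_t)|\,dt .
\end{equation}
Given $S$, the point $Y_t$ is uniform on a subcube of $\Pi$ of relative volume $t^s$. Hence, for $t\in(0,1]$ and $\lambda>0$,
\[
 e^{\lambda\E|\gamma_k(Y_t)|}\le\E e^{\lambda|\gamma_k(Y_t)|}
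 \le t^{-s}\,\E e^{\lambda|\gamma_k(Y)|}
 \le2t^{-s}e^{2\lambda^2B^2/N}.
\]
The first step is Jensen's inequality. For the last, condition on $Y$, use $e^{|x|}\le e^x+e^{-x}$, and apply Lemma~\ref{lem:hoeffding} to the $N$ independent terms $g_k(Y,P_i)/N$.

Take logarithms and use $\int_0^1\log(1/t)\,dt=1$. Each integral in \eqref{eq:erm} is then at most $(s+\log2)/\lambda+2\lambda B^2/N$. For $\lambda=\sqrt{sN}/B$ this is at most $4B\sqrt{s/N}$.
\end{proof}

\subsection{Lower Bound}\label{sec:lower}

We now prove the main theorem.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let $s,N\ge1$. There are two distributions $\cD_0,\cD_1$ satisfying Assumption~\ref{as:B} such that every learner $\pi$, even one allowed to output any point of $\R_+^s$, has
\[
 \max_{v\in\{0,1\}}\cE_{\cD_v}(\pi)\ge\frac{B\pmax s}{16\sqrt{2N}} .
\]
In particular, the minimax risk is $\Omega(s/\sqrt N)$.
\end{theorem}

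\begin{proof}
\textbf{Step 1: Two instances.} For $\xi\in\{0,1\}$, let $P^\xi$ be the program
\[
 \min_{x\in\{0,1\}^s}\ B\pmax\,\xi\sum_{k=1}^sx_k
 \quad\text{s.t.}\quad Bx_k\ge B/2\quad(k=1,\dots,s),
\]
in which all $s$ constraints are dualized. It is feasible and satisfies Assumption~\ref{as:B}. Minimizing over each $x_k$ separately gives
\[
 u(\pi,P^\xi)=B\sum_{k=1}^s\min\Big(\frac{\pi_k}2,\ \pmax\xi-\frac{\pi_k}2\Big).
\]
The $k$th term decreases for $\pi_k\ge\pmax$. Truncating the output at $\pmax$ can thus only help the learner, and we may assume that the output lies in $\Pi$. There the formula becomes linear:
\begin{equation}\label{eq:linear}
 u(\pi,P^\xi)=B\big(\xi-\tfrac12\big)\sum_{k=1}^s\pi_k .
\end{equation}

\textbf{Step 2: One coin.} Let $\cD_v$ draw $P^v$ with probability $(1+\epsilon)/2$ and $P^{1-v}$ otherwise. Put $a=\sum_k\pi_k/(\pmax s)\in[0,1]$. Under $\cD_v$, \eqref{eq:linear} gives $U(\pi)=B\pmax s\,\epsilon\,(v-\frac12)\,a$. This is largest at $a=v$, and
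\[
 U(\pi^*)-U(\pi)=\frac{B\pmax s\,\epsilon}2\,|a-v|\ge\frac{B\pmax s\,\epsilon}2\,(a-v)^2 .
\]
The sample is $(P^{z_1},\dots,P^{z_N})$ with $z\sim Q_v$, so the learner's $a$ is a function of $z$. By Lemma~\ref{lem:coin}, the average of $\cE_{\cD_0}(\pi)$ and $\cE_{\cD_1}(\pi)$ is at least $B\pmax s\,\epsilon/16$, which is the stated bound.
\end{proof}

\begin{remark}[Independent costs]
The same bound holds if the costs are required to be independent, as they are in the construction of \citet{lnn}. Draw $v$ uniformly from $\{0,1\}^s$ and let $c_k=B\pmax\xi_k$, where the bits $\xi_k$ are independent given $v$ and equal $v_k$ with probability $(1+\epsilon)/2$. The gap in Step~2 becomes $\frac12B\pmax\epsilon\sum_k|\pi_k/\pmax-v_k|$. Each summand has expectation at least $1/8$ by Lemma~\ref{lem:coin}, with the data in the other coordinates acting as the seed. This is Assouad's averaging argument, which the theorem itself does not need.
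\end{remark}

\subsection{Minimax Optimality of Stochastic Gradient Ascent}

Let $\eta=\pmax/(2B\sqrt N)$. SGA starts at $\pi^{(1)}=0$, sets
\[
 \pi^{(i+1)}=\operatorname{Proj}_\Pi\big(\pi^{(i)}+\eta\,g(\pi^{(i)},P_i)\big)\qquad(i=1,\dots,N),
\]
and returns $\bar\pi=\frac1N\sum_{i=1}^N\pi^{(i)}$.

\begin{theorem}[Minimax optimality of SGA]\label{thm:sga}
For every $\cD$, we have $\cE_\cD(\bar\pi)\le2B\pmax s/\sqrt N$. Consequently, for all $s,N\ge1$,
\[
 \frac{B\pmax s}{16\sqrt{2N}}\le\inf_\pi\sup_\cD\cE_\cD(\pi)\le\frac{2B\pmax s}{\sqrt N}.
\]
\end{theorem}

\begin{proof}
Projection onto $\Pi$ does not increase the distance to $\pi^*$. Expanding the square and using Proposition~\ref{prop:geom},
\[
 \|\pi^{(i+1)}-\pi^*\|_2^2\le\|\pi^{(i)}-\pi^*\|_2^2
 -2\eta\big[u(\pi^*,P_i)-u(\pi^{(i)},P_i)\big]+4\eta^2B^2s .
\]
Summing over $i$ and using $\|\pi^*\|_2^2\le\pmax^2s$ gives
\[
 \frac1N\sum_{i=1}^N\big[u(\pi^*,P_i)-u(\pi^{(i)},P_i)\big]
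 \le\frac{\pmax^2s}{2\eta N}+2\eta B^2s=\frac{2B\pmax s}{\sqrt N}.
\]
Since $P_i$ is independent of $\pi^{(i)}$, the left side has expectation $U(\pi^*)-\frac1N\sum_i\E U(\pi^{(i)})$. By concavity of $U$, this is at least $\cE_\cD(\bar\pi)$. The lower bound is Theorem~\ref{thm:lower}.
\end{proof}

\section{Learning a Warm Start}\label{sec:ws}

\subsection{Problem Settings}

Let $\pi^*(P)$ be a maximizer of $u(\cdot,P)$ over $\Pi$, with ties broken by a fixed measurable rule such as least norm. The learner now returns a starting point $\phi(S)$, whose risk is $R(\phi)=\E_{P\sim\cD}\|\phi-\pi^*(P)\|_2^2$. The minimizer of $R$ is the mean $\phi^*=\E_P[\pi^*(P)]\in\Pi$, and expanding the square gives $R(\phi)-R(\phi^*)=\|\phi-\phi^*\|_2^2$. The expected excess risk is therefore
\[
 \cE^{\mathrm{ws}}_\cD(\phi)=\E_{S\sim\cD^N}\|\phi(S)-\phi^*\|_2^2 .
\]

\subsection{Minimax Optimality for Warm Starts}

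\begin{theorem}[Risk upper bound]\label{thm:ws-upper}
For every $\cD$, the empirical minimizer $\hat\phi=\frac1N\sum_i\pi^*(P_i)$ satisfies $\cE^{\mathrm{ws}}_\cD(\hat\phi)\le\pmax^2s/(4N)$.
\end{theorem}

\begin{proof}
The excess risk equals $\frac1N\sum_k\operatorname{Var}(\pi^*_k(P))$. Each $\pi_k^*(P)$ lies within $\pmax/2$ of the constant $\pmax/2$, so its variance is at most $\pmax^2/4$.
\end{proof}

\begin{theorem}[Minimax lower bound for warm starts]\label{thm:ws-lower}
Let $s,N\ge1$ and let $\cD_0,\cD_1$ be as in Theorem~\ref{thm:lower}. Every learner $\phi$ with values in $\R^s$ has
\[
 \max_{v\in\{0,1\}}\cE^{\mathrm{ws}}_{\cD_v}(\phi)\ge\frac{\pmax^2s}{16N}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:linear}, the unique maximizer for $P^\xi$ is $\pi^*(P^\xi)=\pmax\xi\one$. Under $\cD_v$, every coordinate of $\phi^*$ thus equals $\pmax(\frac{1-\epsilon}2+\epsilon v)$. Define $a_k(z)$ by $\phi_k(S)=\pmax(\frac{1-\epsilon}2+\epsilon a_k(z))$. Then
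\[
 \|\phi(S)-\phi^*\|_2^2=\pmax^2\epsilon^2\sum_{k=1}^s(a_k(z)-v)^2 .
\]
By Lemma~\ref{lem:coin}, applied to each $a_k$, the average of the two excess risks is at least $\pmax^2\epsilon^2s/8=\pmax^2s/(16N)$.
\end{proof}

\begin{remark}[Why the two rates differ]
In both problems the learner cannot reliably guess the direction of a bias of size $\epsilon\asymp N^{-1/2}$. Per constraint, a wrong guess costs order $\epsilon$ in the dual bound and order $\epsilon^2$ in squared distance.
\end{remark}

\section{Conclusion and Future Works}

Both lower bounds of \citet{lnn} follow from one inequality about a coin that chooses between two fixed MILPs. Together with the standard upper bounds, this determines the minimax risk for all $s$ and $N$, within a factor $32\sqrt2$ for learning multipliers and within a factor $4$ for warm starts. We have not determined the sharp constant in the first problem. It would also be useful to know the rates when the multipliers may depend on features of the instance, as in \citet{demelas}.

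\begin{thebibliography}{99}\small

\bibitem[Agarwal et~al.(2012)]{abrw}
A.~Agarwal, P.~L. Bartlett, P.~Ravikumar and M.~J. Wainwright. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. \emph{IEEE Transactions on Information Theory}, 58(5):3235--3249, 2012.

\bibitem[Blum and Kalai(1999)]{bk}
A.~Blum and A.~Kalai. Universal portfolios with and without transaction costs. \emph{Machine Learning}, 35:193--205, 1999.

\bibitem[Brown and Low(1996)]{bl}
L.~D. Brown and M.~G. Low. A constrained risk inequality with applications to nonparametric functional estimation. \emph{Annals of Statistics}, 24(6):2524--2535, 1996.

\bibitem[Carmon et~al.(2023)]{cly}
D.~Carmon, R.~Livni and A.~Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. arXiv:2311.05398, 2023.

\bibitem[Cheng et~al.(2019)]{cld}
C.~Cheng, D.~Levy and J.~C. Duchi. Geometry, computation, and optimality in stochastic optimization. arXiv:1909.10455. Revised version of D.~Levy and J.~C. Duchi, Necessary and sufficient geometries for gradient methods, 2019.

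\bibitem[Demelas et~al.(2024)]{demelas}
F.~Demelas, J.~Le~Roux, M.~Lacroix and A.~Parmentier. Predicting Lagrangian multipliers for mixed integer linear programs. In \emph{ICML}, 2024.

\bibitem[Duchi et~al.(2013)]{djm}
J.~C. Duchi, M.~I. Jordan and H.~B. McMahan. Estimation, optimization, and parallelism when data is sparse. In \emph{NeurIPS}, 2013.

\bibitem[Duchi and Ruan(2018)]{dr}
J.~C. Duchi and F.~Ruan. A constrained risk inequality for general losses. arXiv:1804.08116, 2018.

\bibitem[Evans(2010)]{evans}
L.~C. Evans. \emph{Partial Differential Equations}. American Mathematical Society, second edition, 2010.

\bibitem[Fisher(1981)]{fisher}
M.~L. Fisher. The Lagrangian relaxation method for solving integer programming problems. \emph{Management Science}, 27(1):1--18, 1981.

\bibitem[Garsia et~al.(1970)]{grr}
A.~M. Garsia, E.~Rodemich and H.~Rumsey, Jr. A real variable lemma and the continuity of paths of some Gaussian processes. \emph{Indiana University Mathematics Journal}, 20:565--578, 1970.

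\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Le et~al.(2026)]{lnn}
T.~Q. Le, A.~T. Nguyen and V.~A. Nguyen. Provably data-driven Lagrangian relaxation for mixed integer linear programming. In \emph{ICML}, 2026. arXiv:2605.19052.

\bibitem[Le~Cam(1973)]{lecam}
L.~Le~Cam. Convergence of estimates under dimensionality restrictions. \emph{Annals of Statistics}, 1(1):38--53, 1973.

\bibitem[Nemirovski and Yudin(1983)]{ny}
A.~S. Nemirovski and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem[Zinkevich(2003)]{zinkevich}
M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.

\end{thebibliography}

\end{document}
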